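\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\qr}{qr}
\DeclareMathOperator{\spn}{span}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cir}{\mathsf{circ}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}

\title{QTT rank bounds for the inverses of circulant and Toeplitz matrices without band structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quantized tensor-train (QTT) ranks of the inverse of a circulant or Toeplitz matrix of order $2^L$, assuming only that its generating vector has QTT ranks at most $r$. For fixed $r$, we show that relative accuracy $\eps$ is attained with the ranks $\mathrm{poly}(\kappa,L)\log^{r}(1/\eps)$ for circulants and $\mathrm{poly}(\kappa,L)\log^{2r}(1/\eps)$ for Toeplitz matrices, where $\kappa$ is the condition number. The exponents $r$ and $2r$ are optimal for $r\ge2$ and $r\ge3$, respectively. We also prove that the exact ranks of a polynomial of such a matrix grow only polynomially with the degree. For two-level Toeplitz matrices, no polylogarithmic bound holds, even if they are positive definite, well conditioned and of bounded QTT rank.
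\end{abstract}

\section{Introduction}

The quantized tensor-train (QTT) format~\cite{Os10,Kh11} stores a vector of length $N=2^L$, or a matrix of order $N$, as a tensor train~\cite{Os11} with one core for each binary digit of the indices. For a matrix $B$ it reads
\[
B_{i,j}=G_1(i_1,j_1)\,G_2(i_2,j_2)\cdots G_L(i_L,j_L),\qquad i=\sum_{k=1}^L2^{L-k}i_k,\quad j=\sum_{k=1}^L2^{L-k}j_k,
\]
where $G_k(i_k,j_k)$ is an $r_{k-1}\times r_k$ matrix and $r_0=r_L=1$. For a vector, the index $j$ is absent. The smallest possible $r_k$ are the QTT ranks, and we write $\qr(B)$ for the largest of them. The storage is then $\mathcal O(L\qr(B)^2)$. We also set
\[
\qr_\eps(B)=\min\{\qr(B'):\ \|B-B'\|\le\eps\|B\|\},
\]
where $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Throughout, $L\ge2$, $0<\eps\le1/2$, and $C_r,c_r$ denote positive constants that depend only on $r$.

Vysotsky and Rakhuba~\cite{VR} proved that if a circulant has a band of $m+n$ diagonals and its symbol has no roots on the unit circle, then the QTT ranks of its inverse are at most $m+n$. However, the format also stores many circulants with no narrow band, such as those with a few distant diagonals or with piecewise polynomial, oscillating or self-similar entries. This suggests the following question. \emph{Is the band needed, or does a small QTT rank of a circulant already force a small QTT rank of its inverse? If it does, is periodicity essential?}

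Let $\CC_L(r)$ be the set of circulants $\cir(c)$ of order $N=2^L$ whose first column satisfies $\qr(c)\le r$. Let $\TT_L(r)$ be the set of Toeplitz matrices $A=(a_{i-j})_{i,j=0}^{N-1}$ whose generating vector $(a_{-N},\dots,a_{N-1})$ has QTT ranks at most $r$ for some value of the unused entry $a_{-N}$. A circulant is generated by $(c,c)$, so $\CC_L(r)\subset\TT_L(r)$. The ranks of a Toeplitz matrix and of its generating vector are equivalent up to a constant factor (Section~\ref{sec:slices}).

For exact ranks the answer is negative already in $\CC_L(2)$. For approximate ranks it is positive. Our main result (Section~\ref{sec:inv}) is that every invertible matrix with the condition number $\kappa=\|A\|\|A^{-1}\|$ satisfies
\begin{equation}\label{eq:main}
\qr_\eps(A^{-1})\le(2\kappa L)^{C_r}\cdot
\begin{cases}\log^{r}(1/\eps),&A\in\CC_L(r),\\ \log^{2r}(1/\eps),&A\in\TT_L(r).\end{cases}
\end{equation}
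Neither symmetry nor smoothness of the entries is assumed. The exponent $r$ cannot be lowered if $r\ge2$, and the exponent $2r$ cannot be lowered if $r\ge3$ (Section~\ref{sec:sharp}). Thus, giving up periodicity doubles the exponent. Some power of $\kappa$ is also necessary for $r\ge2$. We have not tried to optimize the powers of $\kappa$ and $L$.

We begin with an algebraic counterpart of~\eqref{eq:main}. For fixed $r$, a polynomial of degree $d$ in $A$ has the exact ranks $\mathcal O(d^{r+1})$ if $A\in\CC_L(r)$ and $\mathcal O(d^{2r+2})$ if $A\in\TT_L(r)$ (Section~\ref{sec:poly}). For Hermitian positive definite $A$, this gives bounds on $\qr_\eps(A^{-1})$ that do not depend on $L$. We end by showing that the phenomenon does not extend to two-level Toeplitz matrices: with $\kappa\le3$ and $\qr(A)\le13$, the inverse may require the ranks $\eps^{-c/\log\log(1/\eps)}$ (Section~\ref{sec:two}).

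\emph{Related work.} The closest results concern band matrices. Besides~\cite{VR}, they include a bound quadratic in the bandwidth for the inverses of band Toeplitz matrices~\cite{OTZ}. In~\cite{Ro}, the band case is related to cyclic reduction, and decaying couplings are handled by truncation to a band. The ranks of a convolution are at most twice the product of the ranks of its factors~\cite{Ha,KKT}, which gives an exponential bound for repeated products. Inversion algorithms that rely on the compressibility of the inverse were developed for triangular Toeplitz matrices in~\cite{RST} and for two-level Toeplitz matrices in~\cite{OOT}.

For general operators of low tensor rank, comparing the convergence of an iteration with the growth of its ranks gives bounds that are negative powers of $\eps$~\cite{KU}. Better bounds are known for commuting structures such as Kronecker sums~\cite{KU,Has}, and for nearest neighbor operators, whose powers have subexponential ranks~\cite{AKLV,GMSU}. The count of commuting monomials that we use for polynomials of circulants is the standard one. It does not apply to Toeplitz matrices, whose blocks do not commute. Our other tools are displacement structure~\cite{GS,KKM,AG}, the freezing of coefficients familiar from local principles for Toeplitz operators~\cite{BS}, and cutoff functions built by repeated convolution~\cite[Sections~1.3--1.4]{Ho}.

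We are not aware of earlier polylogarithmic bounds for the inverses of general matrices in $\TT_L(r)$, or of optimal exponents for either class.

\section{Slices of Toeplitz matrices}\label{sec:slices}

This section fixes the notation and collects the displacement identities used below.

Fix a \emph{cut} $N=KM$, where $K,M\ge2$ are powers of two. The \emph{slices} of a vector $x$ and of a matrix $B$ are
\[
x^{[j]}=(x_{Mi+j})_{i=0}^{K-1},\qquad B^{[j,j']}=(B_{Mi+j,\,Mi'+j'})_{i,i'=0}^{K-1},\qquad 0\le j,j'<M.
\]
Denote their linear spans by $H(x)$ and $H(B)$. The \emph{unfolding} is the matrix whose columns are the (vectorized) slices, and the QTT rank at the cut is its rank, that is, $\dim H$~\cite{Os11}. Slices of a product are sums of products of slices. Hence $\qr(BB')\le\qr(B)\qr(B')$ and $\qr(Be_0)\le\qr(B)$, where $e_0,e_1,\dots$ are the coordinate vectors.

Let $P$ and $S$ be the cyclic shifts $e_k\mapsto e_{k+1}$ of orders $N$ and $K$. Then $(P^My)^{[j]}=Sy^{[j]}$ and
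\begin{equation}\label{eq:shift}
H(P^ky)\subset\sum_{|l|\le n}S^lH(y)\qquad\text{for }|k|\le nM.
\end{equation}

For $A\in\TT_L(r)$ we have $A^{[j,j']}=A_{j-j'}$, where $A_k=(a_{M(i-i')+k})_{i,i'}$. We can factor $a_{Mi+k}=\sum_{\alpha=1}^ru_\alpha(i)v_\alpha(k)$ for $-K\le i<K$, $0\le k<M$. Put $U_\alpha=(u_\alpha(i-i'))_{i,i'}$. Then
\begin{equation}\label{eq:U}
U(z)\equiv\sum_{k=0}^{M-1}z^kA_k\in\spn\{U_1,\dots,U_r\}\qquad\text{for all }z\in\C.
\end{equation}
The $A_k$ with $k<0$ lie in the span of the $r$ matrices $(u_\alpha(i-i'-1))_{i,i'}$, so $\qr(A)\le2r$, as in~\cite{KKT}. Conversely, $A_k$ contains all entries but one of the $k$-th slice of the generating vector, so every Toeplitz matrix $A$ lies in $\TT_L(\qr(A)+1)$.

Let $\up(y)$ be the strictly upper triangular part of $\cir(y)$, which is generated by $(y,0)$. The same argument gives the following fact.
\begin{itemize}
\item[$(*)$] For a subspace $W\subset\C^K$, the slices of all $\cir(y)$ with $H(y)\subset W$ lie in one space of dimension at most $2\dim W$. The same holds for $\up(y)$.
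\end{itemize}

Define $q\in\C^N$ by $q_0=0$ and $q_i=a_i-a_{i-N}$ for $i\ge1$. Up to a multiple of $e_0$, it is the difference of the two halves of the generating vector. Thus
\[
\dim\big(H(e_0)+H(q)\big)\le r+1,\qquad \|q\|\le2\|A\|.
\]
Let $E$ be the matrix that reverses the order of coordinates, so that $A^\top=EAE$, and write $[A,B]=AB-BA$. The next lemma is a standard piece of displacement theory, cf.~\cite{KKM,AG}.

\begin{lemma}\label{lm:disp}
Let $A$ be a Toeplitz matrix.
\begin{itemize}
\item[(a)] $[A,P]=q(Ee_0)^\top-e_0(Eq)^\top$.
\item[(b)] The range of $[A,P^k]$ lies in the span of the vectors $P^je_0$, $P^jq$, where $0\le j<k$ if $k\ge0$, and $k\le j<0$ if $k<0$.
\item[(c)] If a matrix $B$ satisfies $[B,P]=\sum_tx_t(Ey_t)^\top$, then $B=\cir(Be_0)+\sum_t\cir(x_t)\up(y_t)$.
\end{itemize}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:slices}.
\end{proof}

\section{QTT rank bounds of matrix polynomials}\label{sec:poly}

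Here we show that the exact ranks of $p(A)$ grow polynomially with $\deg p$. The idea is that $A$ commutes with $P$ up to terms whose slices lie in a small space.

\begin{theorem}\label{thm:poly}
Let $A\in\TT_L(r)$, let $p$ be a polynomial of degree at most $d$, and put $D=(d+1)\binom{d+r}{r}$. Then for every $b\in\C^N$,
\[
\qr(p(A)b)\le(\qr(b)+r+1)D,\qquad \qr(p(A))\le6(r+1)^2D^2.
\]
If $A\in\CC_L(r)$, then $\qr(p(A))\le D$.
\end{theorem}
\begin{proof}
Fix a cut. For a circulant, we may take the $U_\alpha$ to be circulants, and $A_{k-M}=SA_k$ for $0<k<M$. So the slices of $p(A)$ lie in the span of the matrices $S^lU_1^{\nu_1}\cdots U_r^{\nu_r}$ with $0\le l\le d$ and $\nu_1+\dots+\nu_r\le d$. There are $D$ of them.

In the general case, put $G=H(b)+H(e_0)+H(q)$. For $h\in\C^K$, let $\iota h\in\C^N$ be the vector whose zeroth slice is $h$ and whose other slices vanish. For a polynomial $f(z)=\sum_kf_kz^k$ with coefficients in $\C^K$, put $\langle f\rangle=\sum_kP^k\iota f_k$. A vector $y$ with $H(y)\subset G$ equals $\langle g\rangle$ for the polynomial $g(z)=\sum_{j<M}y^{[j]}z^j$, whose coefficients are in $G$. Since $A\iota h=\sum_{j=0}^{M-1}P^j\iota A_jh$, Lemma~\ref{lm:disp}(b) gives
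\[
A\langle f\rangle=\langle Uf\rangle+\sum_k[A,P^k]\,\iota f_k=\langle Uf+g\rangle,
\]
where $g$ has coefficients in $G$ and $\deg g\le\deg f+M-1$. By induction on $k$, every $y$ with $H(y)\subset G$ satisfies
\[
A^ky=\langle f\rangle,\qquad f(z)=\sum_{n=0}^kU(z)^ng_n(z),\qquad \deg f\le(k+1)(M-1),
\]
where the $g_n$ have coefficients in $G$.

Let $\mathcal M$ be the span of the matrix coefficients of the polynomials $(t_1U_1+\dots+t_rU_r)^n$, $0\le n\le d$, in the scalar variables $t_\alpha$. These variables commute, so $\dim\mathcal M\le\binom{d+r}{r}$. By~\eqref{eq:U}, the coefficients of $U(z)^n$ belong to $\mathcal M$. The only possibly nonzero slice of $P^{Ml+j}\iota h$, $0\le j<M$, is $S^lh$. Hence, for $k\le d$,
\[
H(A^ky)\subset W\equiv\sum_{l=0}^dS^l\mathcal MG,\qquad\dim W\le D\dim G,
\]
where $\mathcal MG$ denotes the span of all products. This proves the bound for $p(A)b$.

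Now take $b=e_0$, so that $m\equiv\dim W\le(r+1)D$. Lemma~\ref{lm:disp}(a) and $A^\top=EAE$ yield
\[
[A^n,P]=\sum_{j+k=n-1}\Big(A^jq\,(EA^ke_0)^\top-A^je_0\,(EA^kq)^\top\Big).
\]
By Lemma~\ref{lm:disp}(c), $p(A)$ is a sum of matrices $\cir(x)$ and $\cir(x)\up(y)$ with $H(x),H(y)\subset W$. By $(*)$, we obtain $\dim H(p(A))\le2m+4m^2\le6m^2$.
\end{proof}

In particular, for fixed $r$ and $\qr(b)$, the $d$-th iterate of an unpreconditioned Krylov method for $Ax=b$ started from zero has the ranks $\mathcal O(d^{r+1})$ in exact arithmetic, without any truncation.

\begin{corollary}\label{cor:hpd}
If $A\in\TT_L(r)$ is Hermitian positive definite with the condition number $\kappa$, then
$\qr_\eps(A^{-1})\le C_r\big(\sqrt\kappa\log(1/\eps)\big)^{2r+2}$.
If $A\in\CC_L(r)$, the exponent can be replaced by $r+1$.
\end{corollary}
\begin{proof}
Chebyshev approximation gives a polynomial $p$ of degree $\mathcal O(\sqrt\kappa\log(1/\eps))$ with $\|I-Ap(A)\|\le\eps$. Apply Theorem~\ref{thm:poly}.
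\end{proof}

\section{QTT rank bounds of inverses}\label{sec:inv}

In this section we prove~\eqref{eq:main}. The spectrum of $A$ may now surround the origin, so we work locally in frequency instead of using a polynomial in $A$. We need two lemmas. The second one says that $U(\zeta)$ inherits a lower bound from $A$ on vectors whose frequencies are close to $\zeta^M$.

\begin{lemma}\label{lm:sums}
If $A$ is Toeplitz and $\|A\|=1$, then $\big\|\sum_{k=j}^{M-1}z^kA_k\big\|\le L^2$ for $|z|=1$ and $0\le j<M$.
\end{lemma}

\begin{lemma}\label{lm:local}
Let $A$ be Toeplitz, $\|A\|=1$ and $\|A^{-1}\|=\kappa$. If $|\zeta|=1$ and $h\in\C^K$ has $h_{K-1}=0$, then
\[
\|h\|\le\kappa\big(\|U(\zeta)h\|+L^2\|Sh-\zeta^Mh\|\big).
\]
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix~\ref{app:inv}.
\end{proof}

\begin{theorem}\label{thm:vec}
Let $A\in\TT_L(r)$ be invertible with the condition number $\kappa$. Then for every $b\in\C^N$,
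\[
\qr_\eps(A^{-1}b)\le C_r\qr(b)\,(\kappa L^4)^{2r+3}\log^r(\kappa N/\eps).
\]
\end{theorem}
\begin{proof}
We may assume that $\|A\|=1$ and that $x=A^{-1}b$ has norm $1$. Fix a cut and an integer $d\ge2$. We construct a space of dimension $\mathcal O(d^r)$ that nearly contains all slices of $x$. Put
\[
\delta=\frac1{300\kappa L^2},\qquad n=\lceil4d/\delta\rceil,\qquad G=H(b)+H(e_0)+H(q),\qquad G'=\sum_{|l|\le n+1}S^lG.
\]

\emph{Step 1: Fourier components.} Write $x=\sum_zx_z$, where $z$ runs over the $N$-th roots of unity and $Px_z=zx_z$. Put $\mu_z=x_z^{[M-1]}$. Then $\|\mu_z\|\le1$, $S\mu_z=z^M\mu_z$, and $x_z^{[M-1-k]}=z^k\mu_z$ for $0\le k<M$. Therefore, for these $k$ and all $s\in\mathbb Z$,
\begin{equation}\label{eq:fourier}
x^{[M-1-k]}=\sum_zz^k\mu_z,\qquad \omega_s\equiv\sum_zz^sU(z)\mu_z=(AP^sx)^{[M-1]}.
\end{equation}
Since $AP^sx=P^sb+[A,P^s]x$, Lemma~\ref{lm:disp}(b) and~\eqref{eq:shift} give
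\begin{equation}\label{eq:omega}
\omega_s\in G'\ \text{ for }|s|\le(n+1)M,\qquad\|\omega_s\|\le1\ \text{ for all }s.
\end{equation}

\emph{Step 2: a partition of unity.} Write $z=e^{\ii\theta/M}$ with $\theta\in\mathbb R/2\pi M\mathbb Z$, and put $V(\theta)=U(e^{\ii\theta/M})$. By Lemma~\ref{lm:sums} and the maximum principle, $\|V(\theta)\|\le L^2e^{|\operatorname{Im}\theta|}$ for complex $\theta$. Cauchy's estimate then gives $\|V'(\theta)\|\le8L^2$ for $|\operatorname{Im}\theta|\le1$.

For real $\theta$, the pairs $(V(\theta),e^{\ii\theta})$ lie in a ball of radius $L^2$ in a normed space of real dimension at most $2r+2$, by~\eqref{eq:U}. We use the maximum of the norms of the two components. By comparing volumes, a maximal $\delta$-separated set of such pairs has $Q\le(3L^2/\delta)^{2r+2}$ elements, say at $\theta_1,\dots,\theta_Q$. Split the circle into measurable sets $\Omega_t$ on which $(V(\theta),e^{\ii\theta})$ is within $\delta$ of its value at $\theta_t$.

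Let $\chi_t$ be the indicator of $\Omega_t$ convolved $d$ times with the uniform probability density on $[-\delta/d,\delta/d]$. Then $0\le\chi_t\le1$, $\sum_t\chi_t=1$, and the support of $\chi_t$ is within $\delta$ of $\Omega_t$. The derivative of that density has total variation $d/\delta$, so the weak derivatives of $\chi_t$ satisfy $\|\chi_t^{(j)}\|_\infty\le(d/\delta)^j$ for $j\le d$. By~\eqref{eq:fourier}, it suffices to approximate the vectors
\[
y_{t,k}=\sum_z\chi_t(\theta)z^k\mu_z,\qquad0\le k<M.
\]

\emph{Step 3: a local left inverse.} Fix $t$ and put $V_0=V(\theta_t)$. Let $Y$ be spanned by the eigenvectors of $S$ with eigenvalues within $2\delta$ of $e^{\ii\theta_t}$. Then $\mu_z\in Y$ whenever $\chi_t(\theta)\ne0$. Decompose $Y=Y_0\oplus\C g$ orthogonally, where $Y_0=\{h\in Y:h_{K-1}=0\}$ and possibly $g=0$. If $Y_0=\{0\}$, all $y_{t,k}$ lie in $\C g$ and nothing more is needed.

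Otherwise, Lemma~\ref{lm:local} gives $\|V_0h\|\ge\|h\|/(2\kappa)$ on $Y_0$. So there is a matrix $\Lambda$ with $\|\Lambda\|\le2\kappa$ and $\Lambda V_0h=h$ on $Y_0$. By the Hahn--Banach theorem, there is also a linear functional $\phi$ on matrices with $\phi(V_0)=1$ and $\|\phi\|=1/\|V_0\|\le2\kappa$. Define
\[
\ell(\theta)=\phi(V(\theta)),\qquad Z(\theta)=\frac{V(\theta)}{\ell(\theta)}-V_0,\qquad R(\theta)=\frac1{\ell(\theta)}\sum_{j=0}^{d-1}(-\Lambda Z(\theta))^j\Lambda .
\]
In the closed complex $2\delta$-neighborhood of $\Omega_t$, the matrix $\Delta=V-V_0$ satisfies $\|\Delta\|\le17L^2\delta\le1/(16\kappa)$. Hence $|\ell-1|\le1/8$ there, and $Z=(\Delta-\phi(\Delta)V_0)/\ell$ has norm at most $1/(7\kappa)$. Thus $R$ is holomorphic there, $\|\Lambda Z\|\le1/2$ and $\|R\|\le5\kappa$.

The values of $Z$ lie in $\spn\{U_\alpha\}\cap\ker\phi$, which has dimension at most $r-1$. Up to a scalar factor, $R$ is a polynomial of degree less than $d$ in the coordinates of $Z$. So the values of $R$ lie in a space $\mathcal R$ of matrices with $\dim\mathcal R\le d^{r-1}$.

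For $h\in Y_0$ we have $\ell^{-1}\Lambda Vh=(I+\Lambda Z)h$, and therefore $RVh=h-(-\Lambda Z)^dh$. Writing $\mu_z=h+\gamma g$ with $h\in Y_0$, $\|h\|\le1$, we obtain
\[
\mu_z=RV\mu_z+\gamma(g-RVg)+(-\Lambda Z)^dh.
\]
The middle term lies in $W_t'=\C g+\sum_\alpha\mathcal RU_\alpha g$, and the last has norm at most $2^{-d}$. Put $\Phi=\chi_tR$, extended by zero. We have shown that
\begin{equation}\label{eq:piece}
\operatorname{dist}\Big(y_{t,k}-\sum_zz^k\Phi(\theta)U(z)\mu_z,\ W_t'\Big)\le N2^{-d}.
\end{equation}

\emph{Step 4: truncation of the Fourier series.} On the support of $\chi_t$, Cauchy's estimate gives $\|R^{(j)}\|\le5\kappa(d/\delta)^j$ for $j\le d$. By the Leibniz rule, $\|\Phi^{(d)}\|_\infty\le5\kappa(2d/\delta)^d$. Hence $\Phi(\theta)=\sum_{s\in\mathbb Z}\Phi_sz^s$ with $\Phi_s\in\mathcal R$ and
\[
\|\Phi_s\|\le5\kappa\Big(\frac{nM}{2|s|}\Big)^d\quad(s\ne0),\qquad\sum_{|s|>nM}\|\Phi_s\|\le10\kappa nM2^{-d}.
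\]
The sum in~\eqref{eq:piece} equals $\sum_s\Phi_s\omega_{s+k}$. By~\eqref{eq:omega}, its terms with $|s|\le nM$ lie in $\mathcal RG'$, and the others add up to a vector of norm at most $10\kappa nM2^{-d}$. So all $y_{t,k}$ are within $11\kappa nN2^{-d}$ of the space $W_t=W_t'+\mathcal RG'$, and
\[
\dim W_t\le1+rd^{r-1}+(2n+3)(\qr(b)+r+1)d^{r-1}.
\]

\emph{Step 5: conclusion.} Summing over $t$, we see that every slice of $x$ is within $\eta=11Q\kappa nN2^{-d}$ of a space of dimension at most
\[
m=C_r\qr(b)(\kappa L^4)^{2r+3}d^r.
\]
Thus each unfolding of $x$ is within $\sqrt N\eta$ of a matrix of rank at most $m$ in the Frobenius norm. By the error bound for the TT-SVD~\cite[Theorem~2.2]{Os11}, there is then a vector $x'$ with $\qr(x')\le m$ and $\|x-x'\|\le\sqrt{L-1}\,\sqrt N\eta$. This is at most $\eps$ for $d=\lceil C_r\log(\kappa N/\eps)\rceil$.
\end{proof}

\begin{theorem}\label{thm:main}
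Let $A\in\TT_L(r)$ be invertible with the condition number $\kappa$. Then
\[
\qr_\eps(A^{-1})\le C_r(\kappa L^4)^{4r+6}\log^{2r}(\kappa N/\eps).
\]
If $A\in\CC_L(r)$, then $\qr_\eps(A^{-1})\le C_r(\kappa L^4)^{2r+3}\log^{r}(\kappa N/\eps)$.
\end{theorem}
\begin{proof}
Let $\|A\|=1$, $x=A^{-1}e_0$ and $y=A^{-1}q$, so that $\|x\|\le\kappa$ and $\|y\|\le2\kappa$. By Lemma~\ref{lm:disp}(a),
$[A^{-1},P]=-A^{-1}[A,P]A^{-1}=x(Ey)^\top-y(Ex)^\top$. Part (c) of that lemma gives
\[
A^{-1}=\cir(x)+\cir(x)\up(y)-\cir(y)\up(x).
\]
Use Theorem~\ref{thm:vec} to replace $x$ and $y$ by approximations of relative accuracy $\eta=\eps/(13\kappa N)$ and ranks at most $m$. Since $\|\cir(f)\|,\|\up(f)\|\le\sqrt N\|f\|$, the right-hand side changes by at most $13N\kappa^2\eta=\eps\|A^{-1}\|$. By $(*)$, its ranks become at most $2m+8m^2$. For a circulant, $q=y=0$, and the ranks are at most $2m$.
\end{proof}

Since $\log(\kappa N/\eps)=\mathcal O(\kappa L\log(1/\eps))$, the bounds~\eqref{eq:main} follow.

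\section{Sharpness of the bounds}\label{sec:sharp}

We now examine, in turn, the dependence on $\kappa$, the exponents, and the restriction to one level.

\subsection{The condition number}

\begin{example}
Let $N=M^2$, $0<\lambda<1$ and $A=I-\lambda P^{M+1}\in\CC_L(2)$. Then $A^{-1}=(1-\lambda^N)^{-1}\sum_{k=0}^{N-1}\lambda^kP^{k(M+1)}$. For $k=Mi+j$ we have $k(M+1)\equiv M(i+j)+j\pmod N$. So at the middle cut, the unfolding of $A^{-1}e_0$ equals
\[
(I-\lambda^MS)^{-1}\operatorname{diag}(1,\lambda,\dots,\lambda^{M-1}).
\]
Thus $\qr(A^{-1})\ge\sqrt N$ for every $\lambda$, however well conditioned $A$ is.

Now take $\lambda=2^{-1/M}$. Then all singular values of the unfolding are at least $1/3$, while $\|A^{-1}\|\le2M$ and $\kappa\le4M$. For $\eps=1/(7M)$ we get $\qr_\eps(A^{-1})\ge M\ge\kappa/4$. Since $L$ and $\log(1/\eps)$ are $\mathcal O(\log M)$, the power of $\kappa$ in~\eqref{eq:main} cannot be replaced by a power of $\log\kappa$.
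\end{example}

\subsection{The exponents}

Let $\beta(y)=1+y+\dots+y^{n-1}$. Denote by $F_p$ the $n\times n$ matrix whose entry $(l,j)$, $0\le l,j<n$, is the coefficient of $y^{nl+j}$ in $\beta(y)^p$.

\begin{lemma}\label{lm:spline}
For $1\le p\le n$, at least $p$ singular values of $F_p$ are not less than $2^{-8p}$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:sharp}.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $r$, let $n$ be a sufficiently large power of two, and put $2^L=4n^{2r+1}$, $\eps=2^{-n}$.
\begin{itemize}
\item[(a)] If $r\ge2$, there is $A\in\CC_L(r)$ with $\kappa\le3$ and $\qr_\eps(A^{-1})\ge c_r(n/\log n)^{r}$.
\item[(b)] If $r\ge3$, there is $A\in\TT_L(r)$ with $\kappa\le3$ and $\qr_\eps(A^{-1})\ge c_r(n/\log n)^{2r}$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $s=r-1$, $m=n^s$, $M=nm$ and $K=4n^2m$, so that $N=KM$. For $\alpha=1,\dots,s$, let $t_\alpha=n^{\alpha-1}$. Let $\sigma_\alpha=n(t_\alpha+m)$ for $\alpha\neq2$, and $\sigma_2=n(t_2-m)$. Define the Laurent polynomials
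\[
\xi_1(z)=z^{M\sigma_1+t_1}\beta(z^m),\qquad\xi_\alpha(z)=z^{M\sigma_\alpha+t_\alpha}\quad(\alpha\ge2).
\]
Put $\tau=1/(4n)$ and $A=I-X$. In case (a), take $X=\tau\sum_\alpha\xi_\alpha(P)$. In case (b), let $X$ be the Toeplitz matrix generated by the coefficients of $\tau\sum_\alpha\xi_\alpha$.

Each $\xi_\alpha$ contributes the indicator of a set of indices with some binary digits prescribed and the rest free. Such a vector has QTT ranks $1$, so $A$ belongs to the required class. Also $\|X\|\le\tau(n+s-1)\le1/2$. Hence $\|A^{-1}\|\le2$, $\kappa\le3$, and $B=\sum_{k<n}X^k$ satisfies $\|A^{-1}-B\|\le2^{1-n}$. We bound from below the ranks of any $B'$ with $\|A^{-1}-B'\|\le2^{1-n}$.

Consider multi-indices $\nu\in\mathbb Z_{\ge0}^s$ with $|\nu|=\sum_\alpha\nu_\alpha<n$, and put $\xi^\nu=\prod_\alpha\xi_\alpha^{\nu_\alpha}$. The numbers $t\cdot\nu$ are distinct and lie in $[0,m)$. The numbers
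\[
\sigma\cdot\nu=n\big(t\cdot\nu+m(|\nu|-2\nu_2)\big)\qquad(\nu_2\equiv0\text{ if }s=1)
\]
are distinct multiples of $n$ in $(-K/4,K/4)$, and they are negative exactly when $2\nu_2>|\nu|$. Place the coefficient of $z^{Mi+j}$, $0\le j<M$, in row $i$ and column $j$ of an array. Then $\xi^\nu$ is the block $F_{\nu_1}$, placed in
\[
\text{the rows }\sigma\cdot\nu+\{0,\dots,n-1\}\quad\text{and the columns }t\cdot\nu+m\{0,\dots,n-1\}.
\]
Blocks with different $\nu$ share no row, even modulo $K$, and no column.

Let $d=\lfloor n/(4\log_2(2^{10}n))\rfloor$. By Lemma~\ref{lm:spline}, if $|\nu|\le d$, the block $\tau^{|\nu|}F_{\nu_1}$ has at least $\nu_1$ singular values not less than $(2^{10}n)^{-d}\ge2^{-n/4}$. There are at least $c_rd^s$ multi-indices with $|\nu|\le d$ and $\nu_1\ge d/8$. For $s\ge2$, this remains true if we prescribe the sign of $\sigma\cdot\nu$, since each of the two regions contains a cube with side proportional to $d$. Call a vector \emph{rich} if its unfolding has at least $c_rd^{r}$ singular values not less than $2^{-n/4}$.

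(a) The vector $Be_0$ consists of the coefficients of $\sum_{|\nu|<n}c_\nu\tau^{|\nu|}\xi^\nu$ modulo $z^N-1$, where $c_\nu\ge1$ are multinomial coefficients. So it is rich. Since $\|B'e_0-Be_0\|\le2^{2-n}<2^{-n/4}$, we get $\qr(B')\ge\qr(B'e_0)\ge c_rd^r$.

(b) Now $X$ multiplies by $\tau\sum_\alpha\xi_\alpha$ and deletes the exponents outside $[0,N)$. For $\nu\ne0$, the exponents of $\xi^\nu$ lie in $(-N/4,N/4)$ and all have the sign of $\sigma\cdot\nu$. So each $\xi^\nu$ is either kept or deleted as a whole. Identifying vectors with polynomials, we obtain
\[
x'\equiv Be_0=\sum_{\sigma\cdot\nu\ge0}c_\nu\tau^{|\nu|}\xi^\nu(z),\qquad
y'\equiv B^\top e_0=1+\sum_{\sigma\cdot\nu<0}c'_\nu\tau^{|\nu|}\xi^\nu(z^{-1}),
\]
where $|\nu|<n$, and $c_\nu,c'_\nu$ count the orders of the factors in which no deletion occurs. Taking the factors $\xi_2$ last shows that $c_\nu\ge1$, and taking them first shows that $c'_\nu\ge1$. The substitution $z\mapsto z^{-1}$ sends position $(i,j)$ with $j>0$ to $(-i-1,M-j)$, so it only permutes the rows and columns of the blocks. Thus $x'$ and $y'$ are both rich. Moreover, $x'_0=1$, and both vectors are supported in $[0,N/4)$.

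Let $J$ be the noncyclic lower shift, $x=A^{-1}e_0$ and $y=A^{-\top}e_0$. Then $x$ and $y$ are within $2^{1-n}$ of $x'$ and $y'$. For an invertible Toeplitz matrix with $x_0\ne0$, the Gohberg--Semencul identity~\cite{GS} states that
\[
A^{-1}-JA^{-1}J^\top=x_0^{-1}\big(xy^\top-(JEy)(JEx)^\top\big).
\]
Let $\Pi$ be the projector onto the first $N/2$ coordinates. Since $\Pi JEx'=0$, the matrix $B''=\Pi(B'-JB'J^\top)\Pi$ satisfies $\|B''-x'y'^\top\|=\mathcal O(2^{-n})$. The unfoldings of these two matrices therefore differ by $\mathcal O(\sqrt N2^{-n})=o(2^{-n/2})$ in norm. The unfolding of $x'y'^\top$ is the Kronecker product of those of $x'$ and $y'$, so it has at least $c_rd^{2r}$ singular values not less than $2^{-n/2}$. Hence $\qr(B'')\ge c_rd^{2r}$. Finally, $\qr(B'')\le5\qr(B')$, because $\qr(\Pi)=1$ and $\qr(J)\le2$.
\end{proof}

In Theorem~\ref{thm:lower}, $n=\log_2(1/\eps)$ and $L=\mathcal O(\log n)$. So the exponents in~\eqref{eq:main} cannot be lowered, whatever power of $\kappa L$ is allowed.

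\begin{remark}
The proof also applies to $B'=B$, a polynomial of degree $n-1$ in a matrix $X$ from $\CC_L(r-1)$ or $\TT_L(r-1)$. Hence the exponents $r+1$ (circulants, $r\ge1$) and $2r+2$ (Toeplitz matrices, $r\ge2$) in Theorem~\ref{thm:poly} are optimal as well. These examples are not Hermitian, and we do not claim optimality in Corollary~\ref{cor:hpd}.
\end{remark}

\subsection{Two-level matrices}\label{sec:two}

We quantize the levels of a multilevel matrix one after the other. The slices of a multilevel circulant $A$ are then multilevel circulants, so they commute, and $\qr(p(A))\le\binom{d+\qr(A)}{\qr(A)}$ for $\deg p\le d$. If $A$ is positive definite with bounded $\kappa$ and $\qr(A)$, it follows that $\qr_\eps(A^{-1})$ is polylogarithmic in $1/\eps$. Without periodicity, this fails already for two levels.

\begin{theorem}\label{thm:two}
For every $k\ge2$ there is a real symmetric positive definite two-level Toeplitz matrix $A$ of order $2^{\mathcal O(k\log k)}$ with $\qr(A)\le13$ and $\kappa\le3$ such that
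\[
\qr_\eps(A^{-1})\ge2^k\qquad\text{for }\eps=\tfrac14(4k)^{-2k}.
\]
\end{theorem}
\begin{proof}
Let $g$ be the least power of two with $g\ge4k$, and put $N=g^{2k+2}$. For $c\in\{0,1\}$, let $\Sigma_c=\{g^{2i+c}:1\le i\le k\}$. Let $T_c$ be the Toeplitz matrix of order $N$ with ones on the diagonals $\pm(N-\sigma)$, $\sigma\in\Sigma_c$, and zeros elsewhere. Define
\[
A=I-\tau(T_0\otimes T_0+T_1\otimes T_1),\qquad\tau=(4k)^{-2}.
\]
Since $\|T_c\|\le2k$, the spectrum of $A$ lies in $[1/2,3/2]$. The generating vector of $T_c$ has ones at the positions $\sigma$ and $2N-\sigma$. In any unfolding, these lie in the first row, the last row or the first column. Thus $\qr(T_c)\le6$ and $\qr(A)\le13$.

For a binary word $w=w_1\dots w_j$, put $f_w=T_{w_j}\cdots T_{w_1}e_0$. Its entries count walks from the index $0$. Label an index $i$ by $\min(i,N-1-i)+1/2$. A step along a diagonal $\pm(N-\sigma)$ moves to the opposite half of $[0,N)$ and changes the label $\lambda$ to $\sigma-\lambda$. It is possible exactly when $\sigma>\lambda$.

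For $w$ of length $k$, the increasing steps $\sigma_i=g^{2i+w_i}$ form an admissible walk. Denote its endpoint by $p_w$. Suppose that a walk with the steps $\sigma'_1,\dots,\sigma'_k\in\Sigma_0\cup\Sigma_1$ also ends at $p_w$. Then $\sum_i(-1)^i\sigma'_i=\sum_i(-1)^i\sigma_i$. In the difference of the two sides, each power of $g$ has a coefficient of modulus at most $k+1<g$, so all these coefficients vanish. Hence the $\sigma'_i$ are a permutation of the $\sigma_i$.

This permutation is increasing. Indeed, suppose that the label after step $i$ lies in $[\sigma_i'/2,\sigma'_i]$, as it does for $i=1$. Then $\sigma'_{i+1}>\sigma'_i/2$. Being a different power of $g$, the step $\sigma'_{i+1}$ is at least $g\sigma'_i$, and the new label lies in $[\sigma_{i+1}'/2,\sigma'_{i+1}]$. So the two walks coincide. As $\Sigma_0$ and $\Sigma_1$ are disjoint, we get $(f_{w'})_{p_w}=\delta_{ww'}$ for all words $w,w'$ of length $k$.

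At the cut between the levels, the unfolding of $A^{-1}(e_0\otimes e_0)$ is $\sum_w\tau^{|w|}f_wf_w^\top$, where the sum is over all words and $|w|$ is the length. All terms are positive semidefinite. On the $2^k$ indices $p_w$, the words of length $k$ contribute $\tau^kI$. So the unfolding has at least $2^k$ singular values not less than $\tau^k$, while $\eps\|A^{-1}\|\le\tau^k/2$.
\end{proof}

Here $2^k\ge\eps^{-c/\log\log(1/\eps)}$ with an absolute constant $c>0$, and the number of QTT cores is $\mathcal O(\log(1/\eps))$. Thus no bound that is polynomial in $\kappa$, $L$ and $\log(1/\eps)$ holds for two-level Toeplitz matrices of bounded QTT rank.

\appendix

\section{Proofs of Section~\ref{sec:slices}}\label{app:slices}

\begin{proof}[Proof of Lemma~\ref{lm:disp}]
(a) The entry $(i,j)$ of $[A,P]$ is $A_{i,j+1}-A_{i-1,j}$, with indices modulo $N$. It vanishes unless $i=0$ or $j=N-1$. In the last column it equals $q_i$, and in the first row it equals $-q_{N-1-j}$.

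(b) For $k>0$, use $[A,P^k]=\sum_{j=0}^{k-1}P^j[A,P]P^{k-1-j}$ and $[A,P^{-k}]=-P^{-k}[A,P^k]P^{-k}$.

(c) The hypothesis gives $Be_{k+1}=PBe_k+\sum_t(y_t)_{N-1-k}\,x_t$ for $0\le k<N-1$. By induction,
\[
Be_k=P^kBe_0+\sum_t\sum_{l=0}^{k-1}(y_t)_{N+l-k}\,P^lx_t .
\]
This is the $k$-th column of the stated matrix.
\end{proof}

\section{Proofs of Section~\ref{sec:inv}}\label{app:inv}

\begin{proof}[Proof of Lemma~\ref{lm:sums}]
Let $\psi_{c,m}(k)=\max(0,1-|k-c|/m)$ for integers $c\ge0$, $m\ge1$ with $c+m\le M$. Then
\[
\sum_k\psi_{c,m}(k)z^kA_k=\frac1m\sum_{s,t=0}^{m-1}z^{c+s-t}A^{[c+s,t]}.
\]
The right-hand side has the form $(I\otimes u)^*A(I\otimes v)$ with unit vectors $u,v\in\C^M$, so its norm is at most $1$. On the integers, the indicator of an interval $[c,c+2^p)\subset[0,M)$ equals
\[
\psi_{c,1}+\frac12\sum_{i=0}^{p-1}\big(\psi_{c+2^i,\,2^i}+\psi_{c+2^p-2^i,\,2^i}\big).
\]
Indeed, $\frac12\sum_{i<p}\psi_{2^i,2^i}(k)=1-k/2^p$ for $1\le k\le2^p$, because both sides agree at the powers of two and are linear between them. So the sum of $z^kA_k$ over such an interval has norm at most $p+1\le L$. Finally, $[j,M)$ is a disjoint union of at most $L$ such intervals.
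\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:local}]
Define $y\in\C^N$ by $y^{[j]}=\zeta^{-j}h$. Since $h_{K-1}=0$, we have $A_{k-M}h=A_kSh$ for $0<k<M$. Therefore,
\[
\zeta^j(Ay)^{[j]}=\sum_{k=j-M+1}^{j}\zeta^kA_kh=U(\zeta)h+\sum_{k=j+1}^{M-1}\zeta^kA_k\big(\zeta^{-M}Sh-h\big).
\]
By Lemma~\ref{lm:sums}, every slice of $Ay$ has norm at most $\|U(\zeta)h\|+L^2\|Sh-\zeta^Mh\|$. It remains to use $\sqrt M\|h\|=\|y\|\le\kappa\|Ay\|$.
\end{proof}

\section{Proofs of Section~\ref{sec:sharp}}\label{app:sharp}

\begin{proof}[Proof of Lemma~\ref{lm:spline}]
It suffices to show that the leading $p\times p$ submatrix $F$ of $F_p$ satisfies $\|F^{-1}\|\le2^{8p}$. Put $x_i=ni+p-1$. From $\beta(y)^p=(1-y^n)^p(1-y)^{-p}$ and Vandermonde's identity,
\[
F_{l,j}=\sum_{i=0}^{l}\sum_{k=0}^{p-1}(-1)^{l-i}\binom p{l-i}\cdot\binom{x_i}{k}\cdot\binom j{p-1-k}.
\]
This writes $F$ as a product of three matrices of order $p$.

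The first is the triangular Toeplitz matrix of $(1-y)^p$, and its inverse has the entries $\binom{p-1+k}{k}\le4^p$, $0\le k<p$. The third is a Pascal matrix with reversed rows, and the entries of its inverse are at most $2^p$ in modulus.

By Newton's formula, the entry $(k,i)$ of the inverse of the second matrix is the $k$-th forward difference at $0$ of the Lagrange basis polynomial $\ell_i$ for the nodes $x_0,\dots,x_{p-1}$. For $0\le t\le p-1$ we have $|t-x_{i'}|\le n(i'+1)$, so
\[
|\ell_i(t)|\le\prod_{i'\ne i}\frac{i'+1}{|i-i'|}=\binom p{i+1}\le2^p.
\]
Hence these entries are at most $4^p$ in modulus. Altogether, $\|F^{-1}\|\le p^3\cdot4^p\cdot4^p\cdot2^p\le2^{8p}$.
\end{proof}

\end{document}
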